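# A short proof of the three-time-point theorem for linear network dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Al-Radhawi, Lauffenburger and Sontag proved that a linear system $\dot x=A(x-x_A)$ can be identified from the exact means and covariances of a few population snapshots. Two generic populations, each observed before and after a time $t$, determine $A$ if its eigenvalues have imaginary parts smaller than $\pi/t$ in absolute value. They also determine $x_A$ if $A$ is invertible. Under the bound $\pi/(2t)$, the covariances of three generic populations suffice to determine $A$. We give a short, self-contained proof of both theorems. The ratio of two covariance matrices evolves by similarity, so its powers turn one known input–output relation into a basis of such relations. One Vandermonde example shows that the basis exists generically. The proof uses no matrix square roots, eigenvectors or sign choices, and it expresses $e^{tA}$ as a rational function of the means and covariances.

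---

Single-cell measurements usually destroy the cells being measured. A time course therefore records how a population is distributed at several times, but does not match the cells seen at one time to those seen at the next. It is natural to ask how many such snapshots are needed to determine the dynamics.

For linear dynamics, the answer does not grow with the dimension. Aalto, Lamoline and Gonçalves [1] obtained identifiability of a discrete-time linear system from means and covariances at three time points. Wang, Al-Radhawi, Lauffenburger and Sontag [2] treated continuous time with an unknown steady state, for generic data and sufficiently frequent sampling. They also proved a version that uses only covariances. Their two main theorems are the subject of this paper. Related questions for stochastic dynamics are studied in [3, 4].

The proof in [2] removes ambiguities in stages. Matrix square roots determine $e^{tA}$ up to an orthogonal factor, and diagonalization reduces that factor to $2^n$ sign patterns. The signs are then found from the means, or by propagation along a graph. Genericity is handled through the analytic dependence of square roots and eigenvectors on the data. The shortest earlier argument that we know is due to Wu [5, Theorem 24], who shows that two generic Gaussians have no common nontrivial affine symmetry. This is the central step of the first theorem of [2]. Wu's argument also whitens, diagonalizes and removes signs, and it establishes genericity by excluding a discriminant and then a family of hyperplanes. The full text of [1] was not available to us, so we cannot compare with its proof.

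Here we replace these stages by one identity. If $V=e^{tA}$ carries covariances $P_1,P_2$ to $Q_1,Q_2$, then
$$V\,(P_2P_1^{-1})=(Q_2Q_1^{-1})\,V .$$
Once we know the image under $V$ of a vector $d$, we therefore know the image of every vector $(P_2P_1^{-1})^jd$. The difference of two means supplies $d$, and generically these vectors span the whole space. The covariance-only theorem follows by applying the same identity on both sides of a third covariance.

The ingredients are classical. Ratios of covariances are a standard tool in blind source separation [6]. Recovering a change of basis from two controllability matrices comes from linear systems theory [7], and a controllability condition also governs identification from a single trajectory [8]. Our contribution is to combine these ideas into a proof of both theorems.

## Results

### Terminology and problem formulation

Suppose that every cell obeys $\dot x=A(x-x_A)$, with $A\in\mathbb R^{n\times n}$ and $x_A\in\mathbb R^n$. Fix $t>0$ and put $V=e^{tA}$. A population with mean $\rho_i$ and covariance $P_i$ has, after time $t$, the mean and covariance
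$$\theta_i=V(\rho_i-x_A)+x_A,\qquad Q_i=VP_iV^\top . \tag{1}$$
We call $(\rho_i,\theta_i)$ and $(P_i,Q_i)$ *pairs*. All moments are assumed to be known exactly, and each $P_i$ lies in the set $\mathbb S_n^+$ of symmetric positive definite matrices. Throughout, we write
$$K=P_2P_1^{-1},\qquad L=Q_2Q_1^{-1},\qquad d=\rho_1-\rho_2,\qquad \delta=\theta_1-\theta_2 .$$

Let $\mathcal A_{n,t}$ be the set of real $n\times n$ matrices whose eigenvalues all satisfy $|\operatorname{Im}\lambda|<\pi/t$. A set is *generic* if it is open and dense and its complement has Lebesgue measure zero.

**Definition 1** *The set $S\subset(\mathbb S_n^+)^2\times(\mathbb R^n)^2$ consists of the tuples $(P_1,P_2,\rho_1,\rho_2)$ for which*
$$K^jd\qquad(0\le j<n)$$
*is a basis of $\mathbb R^n$. The set $T\subset(\mathbb S_n^+)^3$ consists of the tuples $(P_1,P_2,P_3)$ for which*
$$K^iP_3(K^j)^\top\qquad(0\le i,j<n)$$
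*is a basis of $\mathbb R^{n\times n}$.*

### Main theorems

The following are Theorems 1 and 2 of [2], with explicit generic sets.

**Theorem 1** *The set $S$ is generic. Let $(P_1,P_2,\rho_1,\rho_2)\in S$, $A,B\in\mathcal A_{n,t}$ and $x_A,x_B\in\mathbb R^n$. Suppose that for $i=1,2$,*
$$e^{tA}P_i(e^{tA})^\top=e^{tB}P_i(e^{tB})^\top,\qquad e^{tA}(\rho_i-x_A)+x_A=e^{tB}(\rho_i-x_B)+x_B .$$
*Then $A=B$ and $A(x_A-x_B)=0$. In particular, $x_A=x_B$ if $A$ is invertible.*

**Theorem 2** *The set $T$ is generic. Let $(P_1,P_2,P_3)\in T$ and $A,B\in\mathcal A_{n,2t}$, so that all eigenvalues of $A$ and $B$ satisfy $|\operatorname{Im}\lambda|<\pi/(2t)$. Suppose that for $i=1,2,3$,*
$$e^{tA}P_i(e^{tA})^\top=e^{tB}P_i(e^{tB})^\top .$$
*Then $A=B$.*

**Remark 1** In [2], the conclusion $x_A=x_B$ is drawn under a standing assumption, made just before the theorems, that $A$ is invertible and diagonalizable. We do not need diagonalizability. Invertibility is necessary for that conclusion, because adding an element of $\ker A$ to $x_A$ does not change the system. In all cases, Theorem 1 shows that the two vector fields coincide.

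The proof consists of the next four lemmas. The textbook facts that they use are stated in Methods.

### Two pairs of covariances and means give $e^{tA}$

**Lemma 3** *Let $V$ be invertible and satisfy (1) for $i=1,2$. Then*
$$VK^j=L^jV\qquad(j\ge0). \tag{2}$$
*If $(P_1,P_2,\rho_1,\rho_2)\in S$, then*
$$V=[\,\delta,\ L\delta,\ \dots,\ L^{n-1}\delta\,]\;[\,d,\ Kd,\ \dots,\ K^{n-1}d\,]^{-1}. \tag{3}$$

**Proof** We have $L=(VP_2V^\top)(VP_1V^\top)^{-1}=VKV^{-1}$, which gives (2). Subtracting the two equations for the means gives $Vd=\delta$. Hence $V(K^jd)=L^j\delta$ for every $j$, and (3) follows. □

### Three pairs of covariances give $e^{2tA}$

**Lemma 4** *Let $(P_1,P_2,P_3)\in T$, and let $V$ be invertible. Then the matrices $P_i$ and $Q_i=VP_iV^\top$, for $i=1,2,3$, determine $V^2$.*

**Proof** Identity (2) uses only the first two pairs of covariances. It gives
$$V\big(K^iP_3(K^j)^\top\big)V^\top=L^iQ_3(L^j)^\top .$$
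So the data determine the linear map $Z\mapsto VZV^\top$ on a basis, and hence everywhere. Taking $Z$ to be the matrix unit $E_{kl}$ determines every product $V_{ik}V_{jl}$. The entries of $V^2$ are sums of such products. □

### Genericity of the two basis conditions

**Lemma 5** *The sets $S$ and $T$ are generic.*

**Proof** In Definition 1, replace $K$ by $P_2\operatorname{adj}(P_1)=(\det P_1)K$. This only rescales the members of each family by nonzero numbers. Let $f$ and $g$ be the determinants of the two resulting families, so that $S$ is defined by $f\neq0$ and $T$ by $g\ne0$.

Both $f$ and $g$ are polynomials in the data, defined for all symmetric $P_i$, whether positive definite or not. To see that neither is the zero polynomial, let $\mathbf 1=(1,\dots,1)^\top$ and take
$$P_1=I,\qquad P_2=\operatorname{diag}(1,2,\dots,n),\qquad d=\mathbf 1,\qquad P_3=\mathbf 1\mathbf 1^\top .$$
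The vectors $u_j=K^j\mathbf 1$, for $0\le j<n$, are the columns of an invertible Vandermonde matrix, so they form a basis of $\mathbb R^n$. The matrices $K^iP_3(K^j)^\top=u_iu_j^\top$ then form a basis of $\mathbb R^{n\times n}$.

The zero set of a nonzero polynomial is closed and has measure zero, so it has empty interior. Since $\mathbb S_n^+$ is open in the space of symmetric matrices, the lemma follows. □

### Determining $A$ from its exponential

The next lemma is standard; part (b) is the uniqueness of the principal logarithm [9]. For completeness we prove it, using a device familiar from work on commuting exponentials [10].

**Lemma 6** *Let $A,B\in\mathcal A_{n,t}$.*

*(a) If $e^{tA}u=u$, then $Au=0$.*

*(b) If $e^{tA}=e^{tB}$, then $A=B$.*

**Proof** The entire function $\varphi(z)=(e^z-1)/z$ has no zeros in the strip $|\operatorname{Im}z|<2\pi$. If a linear operator $M$ on a finite-dimensional space has all its eigenvalues in this strip, then $\varphi(M)$ is invertible. Since $e^M-I=\varphi(M)M$, we obtain
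$$e^Mu=u\ \Longrightarrow\ Mu=0. \tag{4}$$

For (a), take $M=tA$. For (b), take the operator $M(Z)=tAZ-tZB$ on $\mathbb R^{n\times n}$. Left and right multiplication commute, so $e^M(Z)=e^{tA}Ze^{-tB}$. For the same reason, each eigenvalue of $M$ is an eigenvalue of $tA$ minus an eigenvalue of $tB$, and so lies in the strip. By hypothesis $e^M(I)=I$, so (4) gives $0=M(I)=t(A-B)$. □

### Proof of main theorems

Both genericity statements are Lemma 5.

In Theorem 1, the matrices $e^{tA}$ and $e^{tB}$ are both given by formula (3), so they are equal. Lemma 6(b) gives $A=B$. The hypothesis on the first mean now reads $e^{tA}(x_A-x_B)=x_A-x_B$, and Lemma 6(a) gives $A(x_A-x_B)=0$.

In Theorem 2, Lemma 4 gives $e^{2tA}=e^{2tB}$. Lemma 6(b), with $2t$ in place of $t$, gives $A=B$. □

The remaining two subsections are not needed for these proofs.

### Three time points suffice generically, and two do not when $n\ge2$

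In a single time course with moments $(\mu_s,\Sigma_s)$, the second pair begins where the first one ends. The inputs to Theorem 1 then depend on $A$, so genericity needs a separate check.

**Corollary 7** *For generic $(A,x_A,\Sigma_0,\mu_0)\in\mathcal A_{n,t}\times\mathbb R^n\times\mathbb S_n^+\times\mathbb R^n$, the means and covariances at times $0,t,2t$ determine $(A,x_A)$ within $\mathcal A_{n,t}\times\mathbb R^n$.*

**Proof** By Theorem 1, it suffices that
$$\det(A)\,f(\Sigma_0,\Sigma_t,\mu_0,\mu_t)\neq0,$$
where $f$ is the polynomial from Lemma 5. The left side is a real-analytic function of $(A,x_A,\Sigma_0,\mu_0)$ on a real vector space, in which the parameter set is open.

Take $A=\operatorname{diag}(1,\dots,n)$, $x_A=0$, $\Sigma_0=I$ and $\mu_0=\mathbf 1$. Then $K=e^{2tA}$ is diagonal with distinct diagonal entries, and $d=(I-e^{tA})\mathbf 1$ has no zero entry. So $f$ is a Vandermonde determinant with rescaled rows, and the function is nonzero at this point. Its zero set is therefore closed and has measure zero. □

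The converse comes from the rotational ambiguity described in [2].

**Proposition 8** *Let $n\ge2$, let $A\in\mathcal A_{n,t}$ be invertible, and let $x_A,\rho\in\mathbb R^n$ and $P\in\mathbb S_n^+$. Let $(\theta,Q)$ be the image of $(\rho,P)$ under (1). Then infinitely many invertible $B\in\mathcal A_{n,t}$, each with a suitable $x_B$, give the same image.*

**Proof** Choose a skew-symmetric $J\ne0$, and put $C=JP^{-1}$ and $V_s=e^{tA}e^{sC}$. Since $CP+PC^\top=0$, we have $V_sPV_s^\top=Q$ for all $s$. For small $s$, the matrices $V_s$ are distinct and, like $e^{tA}$, have no eigenvalue in $(-\infty,0]\cup\{1\}$. The principal logarithm gives $V_s=e^{tB_s}$ with $B_s\in\mathcal A_{n,t}$ invertible. The steady state $(I-V_s)^{-1}(\theta-V_s\rho)$ then gives the mean $\theta$. □

### The generic sets agree with the earlier ones

Write $P_1^{-1/2}P_2P_1^{-1/2}=U\Lambda U^\top$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put
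$$G=P_1^{1/2}U,\qquad w=G^{-1}d,\qquad X=G^{-1}P_3G^{-\top}.$$
Then $K=G\Lambda G^{-1}$. In these coordinates, the two families of Definition 1 have entries $w_a\lambda_a^j$ and $X_{ab}\lambda_a^i\lambda_b^j$. Their coordinate matrices are thus a Vandermonde matrix and its Kronecker square, with rows rescaled by $w_a$ and $X_{ab}$ respectively.

It follows that $S$ is exactly the set on which the $\lambda_a$ are distinct and all $w_a\ne0$. Likewise, $T$ is exactly the set on which the $\lambda_a$ are distinct and all $X_{ab}\neq0$. These are the conditions stated in Lemmas 14–16 of [2], so the shorter proof loses no data points.

**Remark 2** Theorem 10 of [2] allows zero entries in $X$, provided that the $\lambda_a$ are distinct and the graph of nonzero entries is connected. Our method gives uniqueness there too. Put $H=P_3P_1^{-1}$. For any product $\Pi$ of factors $K$ and $H$, we have $V(\Pi P_1)V^\top=\Pi'Q_1$, where $\Pi'$ is the same product in $L$ and $Q_3Q_1^{-1}$. So the proof of Lemma 4 works whenever these products span $\mathbb R^{n\times n}$. Conjugation by $G$ turns $K$ and $H$ into $\Lambda$ and $X$. Polynomials in $\Lambda$ give every $E_{aa}$, and $E_{aa}XE_{bb}=X_{ab}E_{ab}$ gives $E_{ab}$ for every edge. Products along paths give all the remaining matrix units.

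## Discussion

The proof gives a direct reason why the number of time points is independent of $n$. Ordinarily one would learn $V$ by observing the images of $n$ independent vectors. Two pairs of covariances allow all $n$ such observations to be computed from one, through the rule that $Vu=v$ implies $V(Ku)=Lv$. Covariances alone cannot distinguish $V$ from $-V$, but generically three pairs determine $V^2=e^{2tA}$. This accounts for the factor of two between the eigenvalue bounds in the two theorems.

The earlier proofs in [2, 5] describe the ambiguity that remains at each stage and then remove it. This requires symmetric square roots, the spectral theorem and an analysis of signs, and it leads to genericity conditions expressed in an eigenbasis. Lemmas 3 and 4 use only matrix multiplication and inversion. Each genericity condition is consequently a single determinant in the original data, and one example checks both.

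Our results concern exact moments of deterministic linear systems. Controllability matrices can be badly conditioned, and we make no claim about the accuracy of formula (3) on noisy data. The staged description in [2] remains useful in that setting, where it provides starting points for numerical fitting.

## Methods

### Facts used in the main theorems

Commuting complex matrices can be triangularized simultaneously [11, Chapter 2]. Hence each eigenvalue of a difference of commuting operators is a difference of their eigenvalues. Triangularization also shows that, for an entire function $\varphi$, the eigenvalues of $\varphi(M)$ are the values of $\varphi$ at the eigenvalues of $M$.

A nonzero polynomial on $\mathbb R^m$ vanishes only on a set of measure zero. This follows by induction on $m$ and Fubini's theorem, since a nonzero polynomial in one variable has finitely many roots.

### Facts used only in Corollary 7 and Proposition 8

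A real-analytic function on $\mathbb R^m$ that is not identically zero vanishes only on a set of measure zero [12].

A real square matrix with no eigenvalue in $(-\infty,0]$ has a real logarithm whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\pi$ [9, Theorem 1.31].
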